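# The Price of an Open Alphabet under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-alphabet distribution estimation, a private mechanism with $m$ outputs is deployed before the $S$ symbols to be counted are known. We determine, up to absolute constants and at every privacy level, how many users this requires. For $\ell_1$ error $\alpha$ and sufficiently many outputs, the answer is the closed-alphabet sample complexity divided by $1-S/m+\alpha$. In particular, at $m=S$ the best error decays as $n^{-1/3}$ rather than $n^{-1/2}$. The lower bound holds for every mechanism and decoder, even without privacy. A new mechanism attains it. Hashed randomized response does not: at low privacy it loses a logarithmic factor, however it is tuned and decoded.

## 1 Introduction

A provider that logs data under local differential privacy often cannot list in advance the values it will want to count. Home pages and newly coined words come from an enormous universe of strings, and the list worth decoding may emerge only after the reports are in. The number of possible reports, however, is fixed at deployment. It is the number of counters the server keeps, and the length of the vector each user sends if the counters are summed by secure aggregation.

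Kairouz, Bonawitz and Ramage (2016) call this an *open alphabet* and propose the O-RR mechanism for it. Each user joins one of $C$ cohorts, hashes a string to one of $k$ values with that cohort's hash function, and applies $k$-ary randomized response. The server later solves for the probabilities of $S$ candidate strings from $m=kC$ counters. Kairouz et al. obtain the condition $kC\ge S$ by counting equations, and choose $k$ and $C$ by simulation.

**The cost of openness.** We ask how accurate any mechanism with $m$ outputs can be in this setting, and whether O-RR achieves that accuracy. Let $n_0$ be the number of users needed for $\ell_1$ error $\alpha$ on a known alphabet of size $S$, and put $\beta=1-S/m+\alpha$.

**Contributions.**

1. Every open-alphabet mechanism with $m$ outputs needs $\Omega(n_0/\beta)$ users, at every privacy level (Section 3).
2. A new mechanism, O-GR, needs $O(n_0/\beta)$ users and does not have to know $S$ (Section 4).
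3. At low privacy, O-RR needs $\Omega(n_0\beta^{-1}\log(1/\beta))$ users for every choice of $k$, $C$ and decoder (Section 5).

**Related work.** Closed alphabets are well understood. Duchi et al. (2013), Kairouz et al. (2016) and Ye and Barg (2018) determined the optimal rates. Feldman et al. (2022), Park et al. (2024) and Pan (2026) give optimal or nearly optimal mechanisms with few outputs, designed for a known alphabet.

Cohorts originate in RAPPOR (Erlingsson et al., 2014). Wang et al. (2017) analyze hashed randomized response with a fresh hash function for each user, and Cormode et al. (2021) study a limited number of hash functions experimentally. Acharya and Sun (2019) derive lower bounds from the linear dependencies that arise when there are fewer outputs than symbols. Our lower bound concerns $m\ge S$, where no dependency need exist. Acharya et al. (2021) treat sparse distributions whose support is hidden from the decoder as well, without limiting the number of distinct channels.

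Outside privacy, the closest problem is the set query problem of Price (2011), who stably recovers a vector on a given support of size $S$ from $O(S)$ oblivious measurements. Our construction borrows irregular degrees from erasure codes (Luby et al., 2001), which Li et al. (2014) use for noiseless sparse recovery with $(1+\eta)S$ bins, for any $\eta>0$. To our knowledge, the statistical cost of letting $m$ approach $S$ has not been determined for private mechanisms.

## 2 Preliminaries

### 2.1 Local differential privacy

Let $\mathcal U$ be a finite universe. A *mechanism with $m$ outputs* is a random family $Q=(Q_s)_{s\in\mathcal U}$ of probability vectors on $[m]$, called rows. It is drawn once and made public, which models the choice of hash functions. A user holding $s$ reports a sample from $Q_s$. A cohort index counts as part of the report.

The mechanism is $\varepsilon$-locally private if, almost surely, $Q_s(y)\le e^\varepsilon Q_{s'}(y)$ for all $s,s',y$. We allow $\varepsilon=\infty$, meaning no constraint.

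### 2.2 Distribution estimation with a candidate set

A candidate set $T\subseteq\mathcal U$ of size $S$ and a distribution $p$ on $T$ are fixed independently of $Q$. Each of $n$ users independently draws a symbol from $p$ and reports it through $Q$. The decoder sees $Q$, $T$ and the reports, and returns a distribution $\hat p$ on $T$. The *risk* is $\sup_{T,p}\mathbb E\|\hat p-p\|_1$, where the expectation includes $Q$.

Let $n^*$ be the least $n$ for which some $\varepsilon$-locally private mechanism with $m$ outputs and some decoder have risk at most $\alpha$. Define
$$
\Gamma=\min\{S,\sinh^2(\varepsilon/2)\},\qquad n_0=\frac{S^2}{\Gamma\alpha^2},\qquad \delta=1-\frac Sm,\qquad \beta=\delta+\alpha .
$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm. The following known result serves only as a benchmark.

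**Proposition 1** (Duchi et al., 2013; Kairouz et al., 2016; Ye and Barg, 2018). *If the mechanism may depend on $T$ and its number of outputs is unrestricted, then for small $\alpha$ the sample complexity is $\asymp n_0$.*

## 3 Open Alphabets

Throughout, for a small absolute constant $\alpha_0$ and a large absolute constant $K_0$, we assume
$$
2\le S\le m,\qquad 0<\alpha\le\alpha_0,\qquad |\mathcal U|\ge S/\alpha,\qquad \beta^2m\ge K_0\log(1/\alpha). \tag{1}
$$
The last condition is most restrictive at $m=S$, where it allows $\alpha$ down to order $\sqrt{(\log S)/S}$.

**Theorem 2.** *Under (1), for every $\varepsilon\in(0,\infty]$,*
$$
n^*\asymp\frac{n_0}{\beta}=\frac{S^2}{\min\{S,\sinh^2(\varepsilon/2)\}\;\alpha^2\,(1-S/m+\alpha)} .
$$

**Proof.** Combine Propositions 3 and 4 below. ∎

Thus openness costs only a constant factor when $m\ge2S$. At $m=S$, the sample complexity is of order $S^2/(\varepsilon^2\alpha^3)$ for $\varepsilon\le1$, and of order $S/\alpha^3$ for $e^\varepsilon\ge S$.

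The small output alphabet alone does not cause the extra $1/\alpha$. On a closed alphabet, randomized response attains $n_0$ with exactly $S$ outputs when $e^\varepsilon\ge S$. For $\varepsilon\le1$ and $S=2^t-1$, so does projective geometry response (Feldman et al., 2022).

### 3.1 A lower bound for every mechanism

The *spread* of probability vectors $q_1,\dots,q_\ell$ with mean $\bar q$ is
$$
\frac1\ell\sum_{i}\sum_{y:\,\bar q(y)>0}\frac{(q_i(y)-\bar q(y))^2}{\bar q(y)} .
$$
A mechanism has spread at most $\chi$ if, almost surely, every list of at most $S$ of its rows does, with repetitions allowed. Expanding the square gives
$$
\text{spread}\le\sum_y\max_i q_i(y)\le \ell. \tag{2}
$$
Moreover, numbers in $[b,e^\varepsilon b]$ with mean $\mu$ have variance at most $(e^\varepsilon b-\mu)(\mu-b)\le\mu^2\sinh^2(\varepsilon/2)$. Hence every $\varepsilon$-locally private mechanism has spread at most $\Gamma$.

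**Proposition 3.** *Assume (1). If a mechanism with $m$ outputs and spread at most $\chi$ has risk at most $\alpha$ with $n$ users, then*
$$
n\gtrsim \frac{S^2}{\chi\alpha^2\beta}.
$$
*In addition, for independent uniform $s_0,\dots,s_{S-1}\in\mathcal U$, the span of the vectors $Q_{s_i}-Q_{s_0}$ has expected dimension at least $(1-48\pi\alpha)(S-1)$.*

**Proof sketch.** Random candidates have i.i.d. rows. The information about one probability is governed by a regularized distance from its row to the span of the others. For i.i.d. vectors in the unit ball, whatever their law, the geometric mean of the squared distance is at most about the fraction of dimensions left free. That fraction is $O(\beta)$ if the risk is at most $\alpha$.

Without privacy, a row can have arbitrarily large norm in the Fisher metric, because it may use an output that the other candidates avoid. A correlation inequality shows that a constant fraction of rows still have bounded norm. The proof is in Supplementary Section A.

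## 4 O-GR: Hashing with Graded Density

Sparse rows carry the most information at low privacy, but they leave some outputs unused. Open-alphabet graded response (O-GR) therefore gives most symbols sparse rows and a few symbols much denser ones. It also gives up on a fraction $\alpha/8$ of the symbols, which frees dimensions for the rest.

### 4.1 Encoding and decoding

Let $K_1,K_2\ge1$ be the absolute constants fixed in Supplementary Section B, and set
$$
\tau=\frac{1-e^{-\varepsilon}}2,\qquad \theta_0=\max\{e^{-\varepsilon},K_1K_2/m\}.
$$
Independently for each symbol $s$, draw a grade $U_s$ uniformly from $(0,1)$. If $U_s\le\alpha/8$, the symbol is *muted* and $Q_s$ is uniform. Otherwise it is *active*, and we put
$$
\theta_s=\min\{1,\theta_0U_s^{-3/2}\}.
$$
We then draw $\xi_s\in[0,1]^m$ with i.i.d. $\mathrm{Beta}(\theta_s,1)$ entries, whose density is $\theta_sx^{\theta_s-1}$. With $\bar\xi_s$ the average entry, define
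$$
Q_s(y)=\frac1m+\tau\,\frac{\xi_s(y)-\bar\xi_s}{M_s},\qquad M_s=m(\theta_s+\bar\xi_s). \tag{3}
$$
Each row sums to one, and every entry lies between $(1-\tau)/m$ and $(1+\tau e^\varepsilon)/m$. These bounds have ratio $e^\varepsilon$, so O-GR is $\varepsilon$-locally private.

For $s\in T$, let $P_s$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the vectors $\xi_z$ of the other active candidates. For active $s$, define
$$
g_s=\frac{M_s}{\tau}\,\frac{P_s\xi_s}{|P_s\xi_s|^2},\qquad \tilde p_s=\frac1n\sum_{i=1}^n g_s(Y_i), \tag{4}
$$
where $Y_1,\dots,Y_n$ are the reports. Since $\langle Q_z,g_s\rangle=\mathbb 1\{z=s\}$ for all $z\in T$, this least-squares estimate is unbiased.

The decoder instead sets $\tilde p_s=0$ if $s$ is muted or fails one of the tests (11) and (12) below, which depend only on the public randomness and $T$. It returns a distribution nearest to $\tilde p$ in $\ell_1$.

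### 4.2 Theoretical analysis

**Proposition 4.** *Under (1), O-GR has risk at most $\alpha$ whenever $n\ge Kn_0/\beta$.*

**Proof sketch.** The projection $P_s$ has rank of order $\beta m$. A sparse vector $\xi_s$ could miss its range if that range were concentrated on few coordinates. We reveal the other rows from sparsest to densest and show that the diagonal of $P_s$ stays flat. This argument needs the exponent in $\theta_s$ to exceed $1$.

The many small entries of a Beta vector then make $|P_s\xi_s|$ unlikely to be small. The main error term for symbol $s$ is proportional to $\sqrt{\theta_s}$, which averages to $O(\sqrt{\theta_0})$ because the exponent is below $2$. The proof is in Supplementary Section B.

## 5 O-RR vs O-GR

With independent, uniformly random hash functions $h_1,\dots,h_C:\mathcal U\to[k]$, O-RR has rows
$$
Q_s(j,y)=\frac{1+(e^\varepsilon-1)\mathbb 1\{h_j(s)=y\}}{C(e^\varepsilon+k-1)},\qquad (j,y)\in[C]\times[k],
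$$
interpreted as a limit when $\varepsilon=\infty$.

**Theorem 5.** *Assume (1). For every $\varepsilon$, all $k,C$ with $kC\le m$, and every decoder, O-RR needs*
$$
n\gtrsim\frac{S\log(1/\beta)}{\alpha^2\beta}
$$
*users to reach risk $\alpha$.*

**Proof.** See Supplementary Section C. ∎

A large $k$ leaves too many cells empty, while a small $k$ limits the information in each report. For $e^\varepsilon\ge S$, O-GR needs only $O(S/(\alpha^2\beta))$ users. It therefore improves on the best tuning of O-RR by a factor that is unbounded as $\beta\to0$.

## 6 Conclusion

Not knowing the alphabet multiplies the number of users by $\Theta(1/(1-S/m+\alpha))$, and this factor is the same at every privacy level. Cohorts with a common hash range do not attain it at low privacy, while rows of graded density do.

Our constants are not optimized, and those produced by the proofs are far too large to guide a deployment. We also leave open the very small errors excluded by (1), distributions with mass outside the candidate set, and vector-valued reports such as RAPPOR's, for which the number of counters is much smaller than the number of outputs.

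# Supplementary Material

## A Proof of Proposition 3

### A.1 Two lemmas on i.i.d. vectors

The first lemma is a one-sided form of the Marchenko–Pastur fixed-point equation that holds for every distribution. Its proof applies the argument of Welch (1974) at each step. Mourtada (2022) gives a distribution-free bound in the opposite regime of more vectors than dimensions.

**Lemma 6.** *Let $v_1,v_2,\dots$ be i.i.d. in the unit ball of $\mathbb R^m$. Let $W_0\succeq0$ be fixed, with kernel of dimension at least $d$. For $\lambda>0$ put*
$$
W_j=W_0+\sum_{i\le j}v_iv_i^\top,\qquad B_j=\lambda(\lambda I+W_j)^{-1},\qquad D_j=\lambda+v_{j+1}^\top B_jv_{j+1}.
$$
*Then for all $j\ge0$ and $\lambda>0$,*
$$
\exp(\mathbb E\log D_j)\le\lambda+\frac{1+\mathbb E\operatorname{tr}B_j}{d+1}.
$$

**Proof.** Write $F_j(\lambda)=\exp(\mathbb E\log D_j)$ and $\Lambda_j(\lambda)=(d+1)\lambda+1+\mathbb E\operatorname{tr}B_j$. We prove $(d+1)F_j\le\Lambda_j$ by induction on $j$, for all $\lambda$ at once. The case $j=0$ follows from $D_0\le\lambda+1$ and $\operatorname{tr}B_0\ge d$.

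Fix $j$ and $\lambda$. Write $B=B_j$ and $D(v)=\lambda+v^\top Bv$, and let $v,v'$ be fresh independent copies of $v_1$. Set
$$
a=\mathbb E\frac{v^\top B^2v}{D(v)}\in[0,1),\qquad f=\mathbb E\operatorname{tr}B^2,\qquad b=\frac{f+1}{\Lambda_j(\lambda)}\in(0,1),\qquad x=\frac{a^2}f .
$$

*Adding a vector.* By the Sherman–Morrison formula, adding $v'$ replaces $B$ by $B-Bv'v'^\top B/D(v')$. This multiplies $D(v)$ by $1-\langle u,u'\rangle^2$, where $u=B^{1/2}v/\sqrt{D(v)}$ and $u'$ is defined likewise.

Let $A=\mathbb E[uu^\top\mid W_j]$. Then $a=\mathbb E\operatorname{tr}(AB)$, so Cauchy–Schwarz gives $1>\mathbb E\langle u,u'\rangle^2=\mathbb E\operatorname{tr}A^2\ge x$. Using Jensen's inequality, we obtain
$$
F_{j+1}(\lambda)\le(1-x)F_j(\lambda),\qquad \Lambda_{j+1}(\lambda)=\Lambda_j(\lambda)-a=\Lambda_j(\lambda)\Big(1-\frac{ab}{f+1}\Big). \tag{5}
$$

*Rescaling $\lambda$.* Replacing $\lambda$ by $\omega\lambda$, with $\omega>0$, sends each eigenvalue $z$ of $B$ to $\omega z\psi(z)$. Here $\psi(z)=1/(1-z+\omega z)$ is convex on $[0,1]$.

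Let $z_i$ be the eigenvalues, and let $c_i$ be the squared coordinates of $v$ in the eigenbasis. Apply Jensen's inequality to $\psi$, with weight $\lambda/D(v)$ at $0$ and weight $c_iz_i/D(v)$ at $z_i$. It shows that $D(v)$ is multiplied by at least $\omega\psi(v^\top B^2v/D(v))$. Since $\log\psi$ is also convex,
$$
F_j(\omega\lambda)\ge F_j(\lambda)\,\frac{\omega}{1-a+\omega a}.
$$
The chord bound $\psi(z)\le1-z+z/\omega$ gives $\omega z\psi(z)\le\omega z-(\omega-1)z^2$, and hence
$$
\Lambda_j(\omega\lambda)\le\omega\Lambda_j(\lambda)-(\omega-1)(f+1)=\Lambda_j(\lambda)\,(b+\omega(1-b)).
$$
Apply the induction hypothesis at $\omega\lambda$ and take the infimum over $\omega$:
$$
\frac{(d+1)F_j(\lambda)}{\Lambda_j(\lambda)}\le ab+(1-a)(1-b)+2\sqrt{a(1-a)b(1-b)}\le1-(b-a)^2. \tag{6}
$$
The last step bounds the final summand by $a(1-a)+b(1-b)$.

*Closing the induction.* By (5) and (6), it suffices to show that $(1-x)(1-(b-a)^2)\le1-ab/(f+1)$. Since $fx=a^2$, this is equivalent to
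$$
x+(f+1)(1-x)(b-a)^2\ge a(b-a).
$$
If $x\le3/4$, the left side is at least $a^2/f+f(b-a)^2/4\ge a|b-a|$. If $x>3/4$, the right side is at most $a(1-a)\le1/4<x$. ∎

**Lemma 7.** *Let $X,X_1,X_2,\dots$ be i.i.d. with a finitely supported law on $\mathbb R^m$, and let $N\sim\mathrm{Poisson}(\ell)$ be independent of them. With probability at least $\exp(-\pi^2m/(6\ell))$, for every coordinate $y$ there is a $j\le N$ with $X_j(y)\ge X(y)$.*

**Proof.** Condition on $X=x$ and let $f_y(x)=\mathbb P(X_1(y)\ge x(y))$. The multiplicities of the support points among $X_1,\dots,X_N$ are independent, and the event for each $y$ is increasing in them. By Harris's inequality, increasing events of independent variables are positively correlated. So all $m$ events hold with probability at least $\prod_y(1-e^{-\ell f_y(x)})$.

Since $\mathbb P(f_y(X)\le u)\le u$, Jensen's inequality bounds the expectation of this product below by
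$$
\exp\Big(m\int_0^\infty\log(1-e^{-\ell u})\,du\Big)=\exp\Big(-\frac{\pi^2m}{6\ell}\Big).\qquad∎
$$

### A.2 From risk to a Gram matrix

Mix every row with the uniform distribution, giving the latter weight $\alpha/(2n)$. The risk is now at most $2\alpha$, the spread has not increased, and spans of row differences are unchanged. We may therefore assume that all entries are positive.

Let $L=S-1$. Draw $s_0,\dots,s_L$ independently and uniformly from $\mathcal U$, and write $q_i=Q_{s_i}$. Given $Q$, these rows are i.i.d. Let $\bar q$ be the mean of $\ell\ge2$ of them, over a fixed index set containing $0$ and $i\neq0$. Exchangeability gives
$$
\mathbb E\sum_y\frac{(q_i(y)-q_0(y))^2}{\bar q(y)}\le\frac{2\ell}{\ell-1}\chi\le4\chi. \tag{7}
$$

Let $T$ be an $S$-set containing all the $s_i$, chosen by a fixed rule. Draw $t_1,\dots,t_L$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Give $s_i$ mass $(2+t_i)/(4L)$ for $i\ge1$, and give $s_0$ the remainder, which is at least $1/4$. Masses of repeated symbols are added. This defines $p$.

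Set $\hat t_i=4L\hat p(s_i)-2$ if $s_i$ is not repeated, and $\hat t_i=0$ otherwise. A given $s_i$ is repeated with probability at most $L/|\mathcal U|\le\alpha$. Therefore
$$
\frac1L\sum_{i=1}^L\mathbb E|\hat t_i-t_i|\le12\alpha. \tag{8}
$$

Now condition on $Q$, the symbols and any randomness of the decoder. Take any $\sigma>0$ and any positive vector $w\le\sum_{i=0}^Lq_i$. Define
$$
v_i(y)=\sigma\,\frac{q_i(y)-q_0(y)}{\sqrt{w(y)}},\qquad \lambda=\frac{4\pi^2L\sigma^2}n,\qquad H=\lambda(\lambda I+G)^{-1},
$$
where $G$ is the Gram matrix of $v_1,\dots,v_L$.

We use an absolute-error version of the van Trees argument; see Barnes et al. (2020) for the squared-error version under local privacy. Let $\rho$ be the joint density of $t$ and the reports. The distribution of one report is at least $w/(4L)$ in every coordinate. Its derivative in a direction $a\in\mathbb R^L$ is $\sum_ia_i(q_i-q_0)/(4L)$. Adding the prior and sample information gives
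$$
\mathcal I(a):=\int\frac{(\partial_a\rho)^2}{\rho}\le\pi^2|a|^2+\frac n{4L\sigma^2}\Big|\sum_ia_iv_i\Big|^2=\pi^2a^\top H^{-1}a .
$$
Choose $a=He_i/H_{ii}$, so that $a_i=1$ and $\mathcal I(a)\le\pi^2/H_{ii}$. Let $h=\sqrt{H_{ii}}/\pi$ and $\rho'(t,\cdot)=\rho(t+ha,\cdot)$. Then
$$
\|\rho-\rho'\|_1\le h\|\partial_a\rho\|_1\le h\sqrt{\mathcal I(a)}\le1.
$$
Consequently
$$
2\int|\hat t_i-t_i|\rho=\int|\hat t_i-t_i|\rho+\int|\hat t_i-t_i-h|\rho'\ge h\int\min(\rho,\rho')\ge\frac h2 .
$$
Together with (8), this proves
$$
\mathbb ER\le48\pi\alpha,\qquad\text{where } R=\frac1L\sum_{i=1}^L\sqrt{H_{ii}} . \tag{9}
$$
Since $H_{ii}\le1$, we have $L-\operatorname{rank}G\le\operatorname{tr}H\le LR$. This gives the dimension statement of the proposition.

### A.3 Choosing the weights

*Case $m>2S$.* Take $w=\sum_{i=0}^Lq_i$ and $\sigma^2=S/(4\chi)$. By (7), $\mathbb E|v_i|^2\le1$. Since $H_{ii}\ge\lambda/(\lambda+|v_i|^2)$, Jensen's inequality gives $\mathbb ER\ge\sqrt{\lambda/(\lambda+1)}$. By (9), $\lambda\lesssim\alpha^2$. This is the claim, because $\lambda\asymp S^2/(n\chi)$ and $\beta\ge1/2$.

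*Case $m\le2S$.* By (1), $S$ exceeds any prescribed constant and $1/S\lesssim\beta$. Set
$$
\mathcal A=\{0,\dots,\lceil S/2\rceil-1\},\qquad w=\sum_{i\in\mathcal A}q_i,\qquad c_1=e^{-14},\qquad \sigma^2=\frac{c_1S}{32\chi}.
$$
Call an index $i\notin\mathcal A$ *tame* if $|v_i|\le1$.

Fix $i\notin\mathcal A$ and apply Lemma 7, conditionally on $Q$, with $\ell=S/4$. Chebyshev's inequality gives $\mathbb P(N>S/2)\le4/S$, so
$$
\mathbb P(q_i\le w\text{ coordinatewise})\ge e^{-4\pi^2/3}-4/S\ge c_1 .
$$
On this event $w\ge(w+q_i)/2\ge S\bar q/4$, where $\bar q$ is the mean row over $\mathcal A\cup\{i\}$. It follows that on this event
$$
|v_i|^2\le\frac{4\sigma^2}S\sum_y\frac{(q_i(y)-q_0(y))^2}{\bar q(y)} .
$$
By (7), the right side has unconditional mean at most $c_1/2$. By Markov's inequality, $i$ is tame with probability at least $c_1/2$. The number $J\le S$ of tame indices thus has mean at least $c_1S/6$. Hence $\mathbb P(J\ge c_2S)\ge c_2$, with $c_2=c_1/12$.

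Condition on $Q$, the set of tame indices, and all rows whose indices are not tame, including those in $\mathcal A$. The tame $v_i$ are then i.i.d. in the unit ball. By (9), some outcome of this conditioning has $J\ge c_2S$ and conditional mean $\mathbb ER\le48\pi\alpha/c_2$. Fix such an outcome. All expectations below are conditional on it.

Let $W=\sum_{i=1}^Lv_iv_i^\top$. For a tame $i$, put $B=\lambda(\lambda I+W-v_iv_i^\top)^{-1}$ and $D=\lambda+v_i^\top Bv_i$. The Schur complement formula gives $H_{ii}=\lambda/D$. The matrices $W$ and $G$ have the same nonzero eigenvalues, so Sherman–Morrison gives
$$
\operatorname{tr}B\le1+\operatorname{tr}\lambda(\lambda I+W)^{-1}=1+m-L+\operatorname{tr}H\le m-S+2+SR .
$$
The indices that are not tame contribute to $W$ a fixed matrix whose kernel has dimension at least $m-(L-J)\ge J$. Lemma 6, with $d=J$ and $j=J-1$, therefore yields
$$
\exp(\mathbb E\log D)\le\lambda+\frac{m-S+3+S\,\mathbb ER}{c_2S}\le\lambda+K\beta .
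$$
By Jensen's inequality, $\mathbb E\sqrt{H_{ii}}\ge\sqrt{\lambda/(\lambda+K\beta)}$ for each tame $i$. Thus
$$
c_2\sqrt{\frac\lambda{\lambda+K\beta}}\le\mathbb ER\lesssim\alpha .
$$
For $\alpha_0$ small enough, this forces $\lambda\lesssim\alpha^2\beta$. Since $\lambda\asymp S^2/(n\chi)$, the proposition follows. ∎

## B Proof of Proposition 4

For an orthogonal projection $P$ on $\mathbb R^m$, write $d_y=P_{yy}$ and $\Phi(P)=\sum_yd_y^2$. If $P$ has rank $r$, then $\Phi(P)\ge r^2/m$, with equality when the diagonal is constant.

### B.1 The diagonal stays flat

**Lemma 8.** *Let $1\le r\le m-1$. For $r<j\le m-1$, let $\xi^{(j)}\in\mathbb R^m$ be independent vectors, each with i.i.d. entries that have a density and kurtosis at most $\kappa_j$. Let $P$ project onto the orthogonal complement of $\mathbf 1$ and all these vectors. With probability at least $1-e^{-r^2/m}$,*
$$
\Phi(P)\le4\exp\Big(2+22\sum_j\frac{\kappa_j}{j^2}\Big)\frac{r^2}m .
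$$

**Proof.** Start from the projection onto $\mathbf 1^\perp$ and insert the vectors in decreasing order of $j$. Just before step $j$, the current projection $\Pi$ has rank $j$ almost surely. Condition on it, let $d_y$ be its diagonal, and write $\Phi=\Phi(\Pi)$.

Since $\Pi\mathbf 1=0$, we may replace $\xi^{(j)}$ by its standardization $v$, whose entries have mean $0$ and variance $1$. Put
$$
z=\Pi v,\qquad Z=|z|^2,\qquad A=\sum_yd_yz_y^2,\qquad B=\sum_yz_y^4 .
$$
The new projection is $\Pi-zz^\top/Z$, so the new value $\Phi'$ satisfies $\Phi-\Phi'=2A/Z-B/Z^2$. From $z_y^2\le d_yZ$ we get $B\le AZ$. Thus $0\le\Phi-\Phi'\le2$, and $\gamma\mapsto2A\gamma-B\gamma^2$ is increasing on $[0,1/Z]$. Evaluating it at $\gamma=(2/j-Z/j^2)_+\le\min\{1/Z,2/j\}$ gives
$$
\Phi-\Phi'\ge\frac{4A}j-\frac{2AZ}{j^2}-\frac{4B}{j^2}.
$$
For positive semidefinite $M$ and $N$, expanding fourth moments gives
$$
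\mathbb E(v^\top Mv)(v^\top Nv)\le\operatorname{tr}M\operatorname{tr}N+2\operatorname{tr}(MN)+\kappa_j\sum_yM_{yy}N_{yy}.
$$
We have $\mathbb EA=\Phi$, and the last display yields $\mathbb EAZ\le(j+2+\kappa_j)\Phi$ and $\mathbb EB\le(3+\kappa_j)\Phi$. As $\kappa_j\ge1$, the relative decrease $\Delta=1-\Phi'/\Phi$ satisfies
$$
\mathbb E\Delta\ge\frac2j-\frac{22\kappa_j}{j^2},\qquad 0\le\Delta\le\frac2\Phi\le\frac{2m}{j^2}.
$$
Let $\eta=r^2/m$. Then
$$
(1-\Delta)^\eta\le1-\eta\Delta+\tfrac12\eta^2\Delta^2\le1-\eta\Delta(1-r^2/j^2),
$$
and therefore
$$
\mathbb E(\Phi'/\Phi)^\eta\le\exp\Big[-\eta\Big(\frac2j-\frac{2r^2}{j^3}-\frac{22\kappa_j}{j^2}\Big)\Big].
$$
Initially $\Phi\le m$. Over the steps, $\sum_j2/j\ge2\log(m/(r+1))$ and $\sum_j2r^2/j^3\le1$. Iterating gives
$$
\mathbb E\Phi(P)^\eta\le\Big[\frac{(r+1)^2}m\exp\Big(1+22\sum_j\frac{\kappa_j}{j^2}\Big)\Big]^\eta .
$$
Markov's inequality completes the proof. ∎

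### B.2 Negative moments of a projected row

We combine characteristic functions with the Brascamp–Lieb inequality, following Ball (1989) and Rudelson and Vershynin (2015). We use the Gaussian form of that inequality. Suppose unit vectors $u_y$ and weights $d_y>0$ satisfy $\sum_yd_yu_yu_y^\top=I$. Then for a standard Gaussian vector $g$ and nonnegative functions $f_y$,
$$
\mathbb E\prod_yf_y(\langle u_y,g\rangle)^{d_y}\le\prod_y\big(\mathbb Ef_y(\gamma)\big)^{d_y},\qquad\gamma\sim N(0,1).
$$

**Lemma 9.** *There is an absolute constant $K_2\ge1$ with the following property. Let $\xi$ have i.i.d. $\mathrm{Beta}(\theta,1)$ entries, where $0<\theta\le1$. If $P$ has rank $r\ge K_2$ and $\theta r^2\ge K_2\Phi(P)$, then $\mathbb E|P\xi|^{-8}\lesssim(\theta r)^{-4}$.*

**Proof.** Let $\varphi$ be the characteristic function of one entry. We first show that, for some absolute $c_3\in(0,1/4]$,
$$
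|\varphi(u)|\le(1+u^2)^{-c_3\theta}. \tag{10}
$$
For $|u|\ge21$, split the defining integral at $1/|u|$ and integrate by parts on $[1/|u|,1]$, where the density is nonincreasing. This gives $|\varphi(u)|\le(1+2\theta)|u|^{-\theta}\le|u|^{-\theta/3}$.

For $|u|\le21$, take two independent entries $\zeta,\zeta'$. The event $\{\zeta'\le0.01,\ 0.02\le\zeta\le0.03\}$ has probability at least $10^{-4}\theta$. So $1-|\varphi(u)|^2=\mathbb E[1-\cos u(\zeta-\zeta')]\gtrsim\theta u^2$. The two estimates imply (10).

Let $Z=|P\xi|^2$, and let $g$ be a standard Gaussian vector in the range of $P$. Apply (10), and then Brascamp–Lieb with $u_y=Pe_y/\sqrt{d_y}$. For $t>0$,
$$
\mathbb Ee^{-tZ/2}=\mathbb E\prod_y\varphi(\sqrt t\,g_y)\le\prod_{y:\,d_y>0}\Big(\mathbb E(1+td_y\gamma^2)^{-c_3\theta/d_y}\Big)^{d_y}.
$$
Put $\rho=\max\{\theta,2\Phi(P)/r\}$. The coordinates with $d_y>\rho$ have total weight $\sum d_y\le\Phi(P)/\rho\le r/2$, and we bound their factors by $1$.

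For the other coordinates, use that $d^{-1}\log(1+td\gamma^2)$ decreases in $d$, followed by Jensen's inequality:
$$
\mathbb E(1+td_y\gamma^2)^{-c_3\theta/d_y}\le\Big(\mathbb E(1+t\rho\gamma^2)^{-1/4}\Big)^{4c_3\theta/\rho}\le(1+t\rho)^{-c\theta/\rho}.
$$
The last step holds because $\mathbb E(1+x\gamma^2)^{-1/4}$ is $O(x^{-1/4})$ for large $x$, and is at most $1-cx$ on the remaining bounded interval. These coordinates have total weight at least $r/2$, so
$$
\mathbb Ee^{-tZ/2}\le(1+t\rho)^{-\nu},\qquad\nu=\frac{c\theta r}{2\rho}\asymp\min\Big\{r,\frac{\theta r^2}{\Phi(P)}\Big\}.
$$
Choose $K_2$ so that $\nu\ge5$. Then
$$
\mathbb EZ^{-4}=\frac16\int_0^\infty x^3\,\mathbb Ee^{-xZ}\,dx\le\frac{(2\rho)^{-4}}{(\nu-1)(\nu-2)(\nu-3)(\nu-4)}\lesssim(\theta r)^{-4}.\qquad∎
$$

### B.3 The risk of O-GR

Fix $T$, $p$ and $s\in T$.

**The two tests.** Let $r(u)=m-S+\#\{z\in T\setminus\{s\}:U_z\le u\}$. The first test is
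$$
r(u)\ge(\delta+u)m/4\qquad\text{for all }u\in[\alpha/8,1]. \tag{11}
$$
It always holds if $\delta\ge1/2$. If $\delta<1/2$, then $S-1\ge m/3$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $S-1$ grades is then uniformly within $\beta/32\le(\delta+u)/4$ of the true one, except with probability $2e^{-c\beta^2m}$. In that case $r(u)\ge\frac34(S-1)(\delta+u)$, which gives (11).

Condition on grades satisfying (11). Almost surely, $P_s$ has rank $r:=r(\alpha/8)\ge\beta m/32$. Insert the other active candidates in decreasing order of grade. The rank just before inserting $z$ is $j=r(U_z)$, so $U_z\le4j/m$.

For $\theta\le1$, a $\mathrm{Beta}(\theta,1)$ variable has variance $\theta/((\theta+1)^2(\theta+2))\in[\theta/12,\theta]$. Its fourth central moment is at most its variance, so its kurtosis is at most $12/\theta$. Since $\theta_0\ge1/m$, we may take $\kappa_j=12(1+8j^{3/2}/\sqrt m)$, and then $\sum_j\kappa_j/j^2\le216$. By Lemma 8, there is an absolute constant $K_1\ge1$ such that the second test,
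$$
\Phi(P_s)\le K_1r^2/m, \tag{12}
$$
fails with probability at most $e^{-c\beta^2m}$.

Call $s$ *kept* if it is active and passes both tests. For $K_0$ large, (1) shows that $s$ is not kept with probability at most $\alpha/4$. Such symbols contribute at most $\alpha/4$ in total to $\mathbb E\|\tilde p-p\|_1$.

**Kept symbols.** Condition on all grades, with $s$ active and (11) true. Write $\theta=\theta_s$ and $Z=|P_s\xi_s|^2$. Let $F$ be the event (12), which is independent of $\xi_s$.

On $F$ we have $\theta r^2/\Phi(P_s)\ge\theta_0m/K_1\ge K_2$, and (1) gives $r\ge K_2$. So Lemma 9 applies. Also, $M_s$ is $\theta m\ge1$ plus a sum of independent $[0,1]$-valued variables with total mean at most $\theta m$. Hence
$$
\mathbb E[\mathbb 1_FZ^{-4}]\lesssim(\theta r)^{-4},\qquad\mathbb EM_s^4\lesssim(\theta m)^4. \tag{13}
$$
Next, define
$$
N=\sum_{z\ne s}p_z\sum_yQ_z(y)\,(P_s\xi_s)_y^2 .
$$
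Since $P_s\mathbf 1=0$, the mean of $(P_s\xi_s)_y^2$ over $\xi_s$ is at most $\theta(P_s)_{yy}$. For each $z\ne s$ we have $P_s\preceq P_{s,z}$, where $P_{s,z}$ is defined like $P_s$ with $z$ omitted as well. This projection has rank at most $r+1$ and is independent of $Q_z$. By symmetry $\mathbb EQ_z(y)=1/m$, and so
$$
\mathbb EN\le\theta(r+1)/m. \tag{14}
$$

By (3), $Q_s(y)\le2/(\theta m)$. Given the public randomness, the estimate (4) is unbiased with variance at most $n^{-1}\sum_zp_z\sum_yQ_z(y)g_s(y)^2$. Its mean absolute error is therefore at most
$$
\frac{M_s}{\tau\sqrt n}\Big(\frac{\sqrt N}Z+\sqrt{\frac{2p_s}{\theta mZ}}\Big).
$$
Hölder's inequality, with (13) and (14), gives
$$
\mathbb E\big[\mathbb 1_F|\tilde p_s-p_s|\big]\lesssim\frac{\sqrt{m/r}}{\tau\sqrt n}\big(\sqrt{\theta}+\sqrt{p_s}\big)\lesssim\frac{\sqrt{\theta_s}+\sqrt{p_s}}{\tau\sqrt{\beta n}} .
$$

**Summing over symbols.** Averaging over grades gives $\mathbb E\sqrt{\theta_s}\le\sqrt{\theta_0}\int_0^1u^{-3/4}du=4\sqrt{\theta_0}$. Also $\sum_s\sqrt{p_s}\le\sqrt S$. Finally,
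$$
S^2\theta_0\lesssim S^2e^{-\varepsilon}+S,\qquad\frac{e^{-\varepsilon}}{\tau^2}=\frac1{\sinh^2(\varepsilon/2)},\qquad\frac1{\tau^2}\lesssim1+\frac1{\sinh^2(\varepsilon/2)} .
$$
Therefore
$$
\mathbb E\|\tilde p-p\|_1\le\frac\alpha4+K\,\frac{S\sqrt{\theta_0}+\sqrt S}{\tau\sqrt{\beta n}}\le\frac\alpha4+K\sqrt{\frac{S^2}{\Gamma\beta n}} .
$$
This is at most $\alpha/2$ once $n\ge Kn_0/\beta$. Passing to a nearest distribution in $\ell_1$ at most doubles the error. ∎

## C Proof of Theorem 5

We count empty cells, as in the degree lower bound for fountain codes (Shokrollahi, 2006), and then apply Proposition 3. Regard O-RR as having $m$ outputs, some possibly unused, and suppose its risk is at most $\alpha$.

Draw $s_0,\dots,s_{S-1}$ as in Proposition 3. The differences $Q_{s_i}-Q_{s_0}$ vanish on every cell $(j,y)$ to which none of these symbols is hashed. Each cell is empty with probability at least $(1-1/k)^S$. The dimension statement of Proposition 3 thus gives
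$$
m\big(1-(1-1/k)^S\big)\ge(1-48\pi\alpha)(S-1).
$$
The same statement rules out $k=1$, for which all differences vanish. For $k\ge2$ we obtain
$$
4^{-S/k}\le(1-1/k)^S\le\delta+\frac1m+48\pi\alpha\lesssim\beta .
$$
So if $\beta$ is below a small absolute constant, then $k\lesssim S/\log(1/\beta)$.

Each of the $kC$ entries of an O-RR row is at most $1/C$, so by (2) the spread is at most $k$. Proposition 3 now yields
$$
n\gtrsim\frac{S^2}{k\alpha^2\beta}\gtrsim\frac{S\log(1/\beta)}{\alpha^2\beta}.
$$
For larger $\beta$, the claim follows from Proposition 3 with $\chi=S$. ∎
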